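# Scaling Laws of Overparameterized Meta-learning: MAML Is Suboptimal at Every Depth, and the Multi-Step Loss Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner loop is what distinguishes Model-Agnostic Meta-Learning (MAML) from joint training on pooled data, yet in the known excess risk bounds for mixed linear regression it affects only constants. We determine how it affects the rate. For $T$ tasks with $N$ samples each, overparameterized Gaussian data with spectrum $i^{-a}$, and small label noise, we prove upper and lower bounds with matching exponents for the standard inner loops. They obey four different scaling laws. MAML with boundedly many steps, or with negative learning rates, does no better than joint training. Deep inner loops improve on it, but only until the risk reaches $T^{-2a/(2a+1)}$. Implicit MAML goes further and stops at $(NT)^{-2a^2/(2a^2+a+1)}$. Over a polynomial range of $N$, both miss the minimax rate by a polynomial factor, whatever the depth, the data split and the one-pass linear outer optimizer. The multi-step loss of MAML++ removes the obstruction: with plain SGD it attains the minimax rate $T^{-1}+(N^aT)^{-a/(a+1)}$. So does proximal Reptile.

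## 1 Introduction

Gradient-based meta-learning looks for an initialization from which new tasks are learned quickly. MAML [2] adapts to each training task by gradient descent (GD) and differentiates the validation loss of the last iterate. Implicit MAML [3] replaces GD by a proximal step. MAML++ [4] averages the validation loss over the inner iterates, a device introduced to stabilize training. Reptile and its proximal form [5, 6, 7] simply move the initialization towards the adapted parameter.

Huang, Liang and Huang [1] bounded the excess risk of one-step MAML trained with SGD in overparameterized mixed linear regression. They found that adaptation acts in opposite ways on the "leading" and "tail" parts of the data spectrum. They treat the number of samples per task as a constant, and a fixed adaptation learning rate changes their bounds by constant factors. Other precise comparisons in this model [8, 9] also concern constants. This leaves a basic question unanswered:

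> *Can the inner loop improve the **rate** at which overparameterized meta-learning generalizes, and which inner loops reach the best possible rate?*

We answer it in the model of [1] and for its notion of excess risk. The number of samples per task and the depth of the inner loop are allowed to grow. The tension between the leading and tail spaces then determines the exponents.

### 1.1 Our Contributions

Let the data spectrum be $\lambda_i=i^{-a}$ with $a>1$. For unit isotropic task diversity and small label noise, the best tuned version of each method has the following worst-case risk. The second row holds up to logarithmic factors and the others up to constants.

| Method | Excess risk | $N$ needed for risk $O(1/T)$ |
|---|---|---|
| Joint training; MAML of bounded depth or with negative rates | $R_J=T^{-1}+(NT)^{-\frac a{a+1}}$ | $T^{1/a}$ |
| MAML of any depth | $\min\{R_J,\ R_\circ+T^{-\frac{2a}{2a+1}}\}$ | $T^{1/a}$ |
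| Implicit MAML | $R_\circ+(NT)^{-\frac{2a^2}{2a^2+a+1}}$ | $T^{(a+1)/(2a^2)}$ |
| Multi-step loss; proximal Reptile; minimax | $R_\circ=T^{-1}+(N^aT)^{-\frac a{a+1}}$ | $T^{1/a^2}$ |

For example, when $a=2$ and $N=T^{1/8}$, the four rates are $T^{-3/4}$, $T^{-4/5}$, $T^{-9/11}$ and $T^{-5/6}$.

- **Adaptation improves the exponent.** All these methods have the same population solution, so their differences are purely statistical. To our knowledge, these are the first polynomial separations between them in this model.
- **Tuning does not make MAML optimal.** The lower bounds cover every depth, every split, and every inner schedule of one sign with rates at most $1/\lambda_1$. They hold for arbitrary deterministic outer step sizes, momentum, averaging and preconditioning.
- **The multi-step loss does.** It reaches risk $O(1/T)$ with $N$ samples per task where last-iterate MAML needs about $N^a$.

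**Notations.** We write $\|v\|_M^2=v^\top Mv$, $M+\mu$ for $M+\mu I$, $M^+$ for the pseudoinverse, and $e_i$ for the standard basis. The constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ depend only on $a$ and on the constants in Assumption 2.

## 2 Related Work

**Statistical theory for MAML-type approaches.** The closest work is [1]. Bernacchia [8] found that negative training rates can help one-step MAML; in our setting they never improve the exponent. Bai et al. [9] proved that omitting the validation split improves the leading constant for isotropic data and $T\gtrsim d$. In their setting the best method that uses a split performs no adaptation at all. Comparisons of MAML with joint training in [10, 11] concern optimization cost and differences between population solutions.

**Inner loops as spectral filters.** Charles and Konečný [12] describe MAML and Reptile on quadratics by polynomials in the task Hessian, and study conditioning and the bias of the limit point. We use the same viewpoint, with random low-rank Hessians whose fluctuations drive the lower bounds.

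**Optimal estimation of a common mean.** The weighting in Proposition 2 is generalized least squares for random coefficient regression [13]. Konobeev et al. [14] proved its optimality for fixed designs and an unconstrained mean. The variational quantity in Theorem 2 is of the type used in [15]. At constant noise our benchmark has the sparse-to-dense form known in functional data analysis [16, 17]. Our main results concern which meta-learning algorithms reach this benchmark.

**Overparameterized linear models.** Our SGD analysis uses second-moment recursions in the manner of [18, 19]. Splitting a Gaussian design into head and tail follows [20].

## 3 Preliminary

### 3.1 Meta Learning Formulation

We observe $T$ independent tasks, each consisting of $X\in\mathbb R^{N\times d}$ and $y\in\mathbb R^N$. On a set of $n$ samples the loss is $\ell(w)=\|Xw-y\|^2/(2n)$. A task may be split into a training set $(X_{\rm in},y_{\rm in})$ of size $n_1\ge0$ and a validation set $(X_{\rm out},y_{\rm out})$ of size $n_2\geq 1$, with $n_1+n_2\le N$.

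**Inner loop.** An *update rule* assigns to a task and an initialization $\omega$ a direction $g(\omega)$. We study four rules.

- *MAML.* Run $K$ steps of GD on $\ell_{\rm in}$ from $\omega$, with rates $\beta_1,\dots,\beta_K$, to obtain $\omega^{(K)}$. Set $g=\nabla_\omega\ell_{\rm out}(\omega^{(K)})$. The case $K=n_1=0$ is *joint training*.
- *Implicit MAML.* Replace $\omega^{(K)}$ by $\arg\min_w\ell_{\rm in}(w)+\|w-\omega\|^2/(2\gamma)$, where $\gamma>0$.
- *Multi-step loss.* Set $g=\nabla_\omega\frac1K\sum_{k=1}^K\ell_{\rm out}(\omega^{(k)})$. This is the loss of [4] with equal weights.
- *Proximal Reptile.* Set $g=\omega-\omega'$, where $\omega'$ is the proximal point computed on all $N$ samples.

Let $\lambda_1$ be the top eigenvalue of the data covariance and $\hat\Sigma=X_{\rm in}^\top X_{\rm in}/n_1$. We require that either all $\beta_k\in[0,1/\lambda_1]$ or all $\beta_k\le0$. This includes the range studied in [1].

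We also allow a *safeguard* against divergence: on a task with $\|\hat\Sigma\|>3\lambda_1/2$, each $\beta_k$ is replaced by $\min\{\beta_k,1/\|\hat\Sigma\|\}$. Our upper bounds use the safeguard. Our lower bounds hold with or without it.

**Outer loop.** A *linear outer loop* starts at $\omega_0=0$, computes
$$\omega_t=\sum_{t'\le t}M_{t,t'}\,g_{t'}(\omega_{t'-1})\tag{1}$$
with arbitrary deterministic matrices $M_{t,t'}$, and returns $\omega_T$. This covers step size schedules, momentum, weight decay, task minibatches, preconditioning and averaging. By *SGD* we mean the special case that runs $\omega_t=\omega_{t-1}-\alpha g_t(\omega_{t-1})$ and returns the average $\bar\omega$ of the iterates with $t>T/2$.

**Meta excess risk.** At test time a fixed GD or proximal inner loop adapts $\omega$ to $m$ samples of a new task. Let $\mathcal L(\omega)$ be its expected loss on a fresh sample. As in [1], we set $R(\hat\omega)=\mathbb E\mathcal L(\hat\omega)-\min\mathcal L$.

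### 3.2 Task and Data Distributions

Each task satisfies $y=X\theta+z$, with $X,\theta,z$ independent. The rows of $X$ are i.i.d. with second moment $\Sigma$, and $z\sim\mathcal N(0,\sigma^2I)$. Given $S\succeq I$, we consider all task distributions with
$$\|\theta^*\|\le1,\qquad \operatorname{Cov}(\theta)\preceq S,\qquad\text{where }\theta^*=\mathbb E\theta.$$
Let $\mathcal R(g)$ be the worst-case risk over this class of the best linear outer loop for the rule $g$. Let $\mathcal R^*$ be the minimax risk over all estimators.

**Assumption 1.** The inputs are $\mathcal N(0,\Sigma)$, and $S=\eta^2I$ with $\eta\ge1$.

All four rules and SGD are rotation equivariant, so we take $\Sigma=\operatorname{diag}(\lambda_i)$. The effective number of tasks and the relative noise level are
$$\tau=T/\eta^2,\qquad s=\sigma/\eta .$$

### 3.3 Connection to a Linear Estimating Equation

The *filter* of an inner loop is $p(x)=\prod_k(1-\beta_kx)$ for GD and $p(x)=1/(1+\gamma x)$ for the proximal step. Put
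$$P=p(\hat\Sigma),\qquad F=X_{\rm in}^+\big(I-p(X_{\rm in}X_{\rm in}^\top/n_1)\big),\qquad G=P\Sigma P,$$
so that $P=I-FX_{\rm in}$. Let $\hat\Sigma_{\rm out}=X_{\rm out}^\top X_{\rm out}/n_2$.

**Proposition 1.** *Each of the four rules has the form*
$$g(\omega)=U(X\omega-y),\qquad A:=UX\ \text{symmetric and positive semidefinite},\tag{2}$$
*where $U$ depends only on $X$. For MAML and implicit MAML,*
$$A=P\hat\Sigma_{\rm out}P,\qquad UU^\top\preceq\big(\|\hat\Sigma_{\rm out}^{1/2}F\|^2+1/n_2\big)A.\tag{3}$$
*Moreover, $R(\hat\omega)=\mathbb E\|\hat\omega-\theta^*\|_W^2$, where $W=\frac12\mathbb EG$ is computed for the test-time inner loop.*

For any rule of the form (2), define
$$H=\mathbb EA,\qquad \Pi=\mathbb E[ASA+\sigma^2UU^\top].$$
We assume that $\Pi$ and $\mathcal L$ are finite, which is automatic for our rules under Assumption 1. Then $g(\omega)=A(\omega-\theta^*)-\xi$, where $\xi=A(\theta-\theta^*)+Uz$. This noise satisfies $\mathbb E[\xi\mid X]=0$ and $\mathbb E\xi\xi^\top\preceq\Pi$, with equality when $\operatorname{Cov}(\theta)=S$.

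The scaling laws use one further assumption.

**Assumption 2.** Assumption 1 holds with $\lambda_i=i^{-a}$ and $a>1$. Further, $s\le1$, $N\ge2$, $\tau\ge2$, $d\ge C_0NT$ for a large constant $C_0=C_0(a)$, and $c\Sigma\preceq W\preceq C\Sigma$.

The condition on $W$ holds for the one-step test adaptation of [1], and for test adaptation of any depth with a fixed number of shots (Appendix G).

## 4 Main Results

We first give bounds that apply to any update rule. We then derive the scaling laws of MAML, and finally show that the multi-step loss is optimal.

### 4.1 Performance Bounds

Under Assumption 1, $H$, $\Pi$ and $W$ are diagonal for all four rules (Appendix A).

**Definition 1 (Meta information).** Write $H=\operatorname{diag}(h_i)$ and $\Pi=\eta^2\operatorname{diag}(v_i)$. The *meta information* in direction $i$ is $J_i=h_i^2/v_i$.

This is Godambe's information [21] for the estimating equation (2). Note that $v_i=\mathbb E[A^2+s^2UU^\top]_{ii}\ge h_i^2$.

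**Theorem 1 (Upper Bound).** *Under Assumption 1, if $\alpha v_i\le h_i$ for all $i$, then SGD satisfies*
$$R(\bar\omega)\le\max_iW_{ii}e^{-\alpha Th_i}+\frac8\tau\sum_iW_{ii}\,v_i\min\{h_i^{-2},(\alpha T)^2\}.$$

**Theorem 2 (Lower Bound).** *For any input distribution, any $S\succeq I$ and any rule of the form (2), let*
$$\Phi=\max_{\Omega\succeq0,\ \operatorname{tr}\Omega\le1}\ \inf_{L\in\mathbb R^{d\times d}}\Big\{\operatorname{tr}\big(W(LH-I)\Omega(LH-I)^\top\big)+\tfrac1T\operatorname{tr}(WL\Pi L^\top)\Big\}.$$
*Then $\Phi\le\mathcal R(g)\le2\Phi$. In the diagonal case, for all $b_i\ge0$ with $\sum_ib_i\le1$,*
$$\mathcal R(g)\ge\sum_i\frac{W_{ii}b_i}{1+\tau J_ib_i}.\tag{4}$$

**Remark 1.** In both theorems, learning direction $i$ costs $W_{ii}/(\tau J_i)$. A preconditioner can compensate for small curvature $h_i$, but no linear outer loop can compensate for small $J_i$.

The next proposition supplies the benchmark.

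**Proposition 2.** *Let $g^*(\omega)=X^\top(XSX^\top+\sigma^2I)^+(X\omega-y)$. For any input distribution and any $S\succeq I$, we have $\mathcal R^*\le\mathcal R(g^*)\le2\pi^2\mathcal R^*$.*

Up to the fixed factor $S^{-1}$, the rule $g^*$ is proximal Reptile with the norm $\|\cdot\|_{S^{-1}}$.

### 4.2 The Effects of Inner-Loop Depth

Set $r=a/(a+1)$ and $f_0=N^{-a}+s^2/N$, and define
$$R_\circ=\frac1\tau+\Big(\frac{f_0}\tau\Big)^r,\qquad R_J=\frac1\tau+(N\tau)^{-r},$$
$$R_D=\min\big\{R_J,\ R_\circ+\tau^{-\frac{2a}{2a+1}}\big\},\qquad R_I=R_\circ+(N\tau)^{-\frac{2a^2}{2a^2+a+1}}.$$
A method *attains* a rate if SGD has worst-case risk at most a constant times that rate, for some hyperparameters depending only on $(a,T,N,\eta,\sigma)$.

**Theorem 3 (Scaling laws of MAML).** *Suppose Assumption 2 holds.*

1. *Fix $K_0$. Every MAML rule with $K\le K_0$, or with $n_1\le K_0$, or with nonpositive rates, has $\mathcal R(g)\gtrsim R_J$, with a constant depending also on $K_0$. Joint training attains $R_J$.*
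2. *Every MAML rule, of any depth, has $\mathcal R(g)\gtrsim R_D/\log^a\tau$. If $s^2\le N^{1-a}$, then MAML attains $R_D$.*
3. *Every implicit MAML rule has $\mathcal R(g)\gtrsim R_I$, and implicit MAML attains $R_I$.*

**Remark 2 (Three phases).** Let $s^2\le N^{1-a}$ and ignore logarithms. Deep MAML has rate $R_\circ$ for $N\le\tau^{1/(a(2a+1))}$. From there until $N=\tau^{1/(2a+1)}$, additional samples do not help it at all. For larger $N$ it is no better than joint training.

**Remark 3 (Mechanism).** Informally, an inner loop that fits the first $j$ directions leaves task variation of size $j^{1-a}$. This raises the tail information from $N\lambda_i$ to at most $Nj^{a-1}\lambda_i$. However, the validation loss barely depends on the initialization along a fitted direction, so the leading information falls. For the proximal step, $J_1\lesssim Nj^{-a-1}$. For deep GD the tradeoff is worse: the product of $J_1$ and the tail gain $J_i/\lambda_i$ is at most logarithmic. Lemmas 5 and 6 make these statements precise.

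### 4.3 On the Role of the Multi-Step Loss

Direction $i$ remains unfitted for about $1/\lambda_i$ inner steps. Averaging the validation loss over $K$ steps therefore gives it curvature of order $\min\{\lambda_i,1/K\}$, which is flat over the leading space. This suffices to remove the tradeoff.

**Theorem 4 (Optimality).** *Under Assumption 2, $\mathcal R^*\asymp R_\circ$. Let $f=\max\{f_0,\tau^{-1/a}\}$. The rate $R_\circ$ is attained by*

1. *the multi-step loss with $n_1=n_2=\lfloor N/2\rfloor$, $\beta_k=2/3$ and $K=\lceil1/f\rceil$;*
2. *proximal Reptile with $\gamma=1/f$.*

Comparing the exponents in Theorems 3 and 4 gives the last column of the table in Section 1.1 and the following separation.

**Corollary 1.** *Suppose Assumption 2 holds with $N\asymp\tau^\nu$ and $s^2\le N^{1-a}$. If $\frac1{a(2a+1)}<\nu<\frac1a$, the ratio $\mathcal R(g)/\mathcal R^*$ grows polynomially in $\tau$, uniformly over all MAML rules. The same holds for implicit MAML if $\frac1{a(2a+1)}<\nu<\frac{a+1}{2a^2}$.*

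Only the ratio $s=\sigma/\eta$ needs to be small, so the separations also occur with unit label noise and large task diversity. When $s\asymp1$, all four rates coincide.

## 5 Conclusions

In overparameterized mixed linear regression, the inner loop cancels task variation and thereby changes the exponent of the excess risk. Evaluating only the last iterate loses information about the leading directions, and the multi-step loss recovers it.

The lower bounds concern one-pass linear outer loops that use the same rule on every task. They do not cover multiple epochs, adaptive optimizers such as Adam, or inner schedules with mixed signs or rates above $1/\lambda_1$. We also leave open the logarithmic gap and the noise restriction in Theorem 3(2).

# Appendix

## A Proof of Proposition 1

Both inner loops move $\omega$ within the row space of $X_{\rm in}$, and both multiply the training residual by $p(X_{\rm in}X_{\rm in}^\top/n_1)$. The adapted parameter is therefore
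$$\omega'=\omega-F(X_{\rm in}\omega-y_{\rm in})=\theta+P(\omega-\theta)+Fz_{\rm in}.$$
By the chain rule, $g=PX_{\rm out}^\top(X_{\rm out}\omega'-y_{\rm out})/n_2$. This is (2) with $U=[-P\hat\Sigma_{\rm out}F,\ PX_{\rm out}^\top/n_2]$, padded with zeros for unused samples. Hence $A=P\hat\Sigma_{\rm out}P$ and $UU^\top=P\hat\Sigma_{\rm out}FF^\top\hat\Sigma_{\rm out}P+A/n_2$, which gives (3).

The multi-step loss averages $K$ such rules. Proximal Reptile has $U=X^\top(XX^\top+N/\gamma)^{-1}$.

At test time, $\mathcal L(\omega)=\frac12\mathbb E\|P(\omega-\theta)+Fz_{\rm in}\|_\Sigma^2+\sigma^2/2$. This equals $\|\omega-\theta^*\|_W^2$ plus a constant. ∎

Under Assumption 1, $X$ and $XD$ have the same law for every diagonal sign matrix $D$. Each of our rules, including $g^*$, satisfies $U(XD)=DU(X)$, and $G$ transforms to $DGD$. Thus $H$, $\Pi$ and $W$ commute with every such $D$ and are diagonal.

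## B Analysis for Upper Bound (Theorem 1)

Let $\rho_t=\omega_t-\theta^*$ and $V=\operatorname{diag}(v_i)\succeq\mathbb EA^2$. Then $\rho_t=(I-\alpha A_t)\rho_{t-1}+\alpha\xi_t$.

We claim that $\mathbb E\rho_t\rho_t^\top\preceq\eta^2I$. This holds at $t=0$ because $\|\theta^*\|\le1\le\eta$. The cross terms in the recursion vanish, so by induction and $\alpha V\preceq H$,
$$\mathbb E\rho_t\rho_t^\top\preceq\eta^2\mathbb E(I-\alpha A)^2+\alpha^2\eta^2V\preceq\eta^2(I-2\alpha H+2\alpha^2V)\preceq\eta^2I .$$

Now write $\rho_t=(I-\alpha H)\rho_{t-1}+\alpha\psi_t$ with $\psi_t=(H-A_t)\rho_{t-1}+\xi_t$. The $\psi_t$ are martingale differences. By the claim,
$$\mathbb E\psi_t\psi_t^\top\preceq\eta^2\mathbb E(A-H)^2+\eta^2V\preceq2\eta^2V.$$

Since $h_i^2\le v_i$, we have $\alpha h_i\le1$. Coordinate $i$ of $\bar\omega-\theta^*$ is therefore the sum of two terms. The first is deterministic and has absolute value at most $e^{-\alpha Th_i/2}|\theta_i^*|$. The second is $\sum_tc_t\psi_{t,i}$ with deterministic coefficients $0\le c_t\le\min\{\alpha,2/(Th_i)\}$. It is centered and has variance at most
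$$2\eta^2v_iT\min\{\alpha^2,4/(Th_i)^2\}\le\frac{8v_i}\tau\min\{(\alpha T)^2,h_i^{-2}\}.$$
Multiplying by $W_{ii}$ and summing proves the theorem. ∎

## C Analysis for Lower Bound (Theorem 2)

Let $\phi(L,\Omega)$ denote the expression in braces in Theorem 2.

### C.1 Proof of Theorem 2

Take $\operatorname{Cov}(\theta)=S$. Since $g_t(\omega)=A_t\omega-U_ty_t$, the recursion (1) is linear in the vectors $U_ty_t$. Its output is
$$\omega_T=\sum_tL_tU_ty_t=\sum_tL_t(A_t\theta^*+\xi_t),$$
where $L_t$ depends only on $A_{t+1},\dots,A_T$. In particular, $L_t$ is independent of task $t$.

Put $\bar L_t=\mathbb EL_t$ and $L=\sum_t\bar L_t$. Given all inputs, the $\xi_t$ are independent and centered. By Jensen's inequality,
$$R(\omega_T)\ge\|(LH-I)\theta^*\|_W^2+\sum_t\operatorname{tr}(W\bar L_t\Pi\bar L_t^\top)\ge\phi(L,\theta^*\theta^{*\top}).$$
The supremum of the right side over $\|\theta^*\|\le1$ is $\max_\Omega\phi(L,\Omega)\ge\Phi$.

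For the upper bound, consider $\hat\omega=-\frac1TL\sum_tg_t(0)$, which has the form (1). Its mean is $LH\theta^*$. Since $\theta^*\theta^{*\top}\preceq I\preceq S$, its covariance is at most $2L\Pi L^\top/T$. Thus $\mathcal R(g)\le2\inf_L\max_\Omega\phi$. The function $\phi$ is continuous, convex in $L$ and affine in $\Omega$, and $\Omega$ ranges over a compact convex set. The minimax theorem gives $\inf_L\max_\Omega\phi=\Phi$.

For (4), take $\Omega=\operatorname{diag}(b_i)$ and drop the nonnegative terms involving off-diagonal entries of $L$. Then use
$$\inf_x\{(xh_i-1)^2b_i+x^2v_i/\tau\}=\frac{b_i}{1+\tau J_ib_i}.\qquad∎$$

### C.2 Proof of Proposition 2

For $g^*$ we have $ASA+\sigma^2UU^\top=U(XSX^\top+\sigma^2I)U^\top=A\preceq S^{-1}$, so $\Pi=H$. When $\theta\sim\mathcal N(\theta^*,S)$, the Fisher information of all the data about $\theta^*$ is $TH$.

Fix $\Omega\succ0$ with $\operatorname{tr}\Omega\le1$. The choice $L=T(\Omega^{-1}+TH)^{-1}$ gives $\phi(L,\Omega)=\operatorname{tr}(W(\Omega^{-1}+TH)^{-1})$.

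Let $b_i$ be the eigenvalues of $\Omega$. In its eigenbasis, draw the coordinates of $\theta^*$ independently as $\sqrt{b_i}$ times a variable with density $\cos^2(\pi x/2)$ on $[-1,1]$. This prior is supported in the unit ball and has information matrix $\pi^2\Omega^{-1}$.

The van Trees inequality [22] states that the Bayes error matrix of any estimator dominates the inverse of the sum of the data and prior information matrices. Hence
$$\mathcal R^*\ge\operatorname{tr}\big(W(TH+\pi^2\Omega^{-1})^{-1}\big)\ge\pi^{-2}\inf_L\phi(L,\Omega).$$
For singular $\Omega$, apply this to $\Omega'=(1-\delta)\Omega+\delta I/d$, use $\phi(L,\Omega')\ge(1-\delta)\phi(L,\Omega)$, and let $\delta\to0$. Thus $\Phi\le\pi^2\mathcal R^*$, and Theorem 2 finishes the proof. ∎

## D Preliminaries for Power-Law Spectra

Assumption 2 holds from now on, and we take $W=\Sigma$ at the cost of constants. The constant $C_0$ is chosen last, so that every index used below is at most $d$. For $0<\mu\lesssim1$ and $0\le k\le d/2-1$ we have
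$$\sum_{i>k}\lambda_i\asymp(k+1)^{1-a},\qquad\sum_i\min\{1,\lambda_i/\mu\}\lesssim\mu^{-1/a}.$$

### D.1 The Design of One Task

In this subsection $X$ has $n$ rows, where $1\le n\le N$. Put $\hat\Sigma=X^\top X/n$ and $\kappa=n^{-a}$. Write $Xe_i=\sqrt{\lambda_i}\,\zeta_i$, so that the $\zeta_i\in\mathbb R^n$ are independent standard Gaussian vectors, and let $\chi_i=1+\|\zeta_i\|^2/n$. Let $(\hat\lambda_l,\hat e_l)_{l\le n}$ be the nonzero eigenpairs of $\hat\Sigma$ in decreasing order. Let $P_0$ be the projection onto $\ker X$.

Define $Q$ as the smallest number in $[1,\infty)$ such that
$$Q^{-1}(\Sigma+\kappa)\preceq\hat\Sigma+\kappa\preceq Q(\Sigma+\kappa),\qquad\hat\lambda_n\ge\kappa/Q.$$
The two matrix inequalities persist when $\kappa$ is replaced by any $\mu\ge\kappa$.

**Lemma 1.** *We have $\mathbb EQ^{40}\lesssim1$. For some constant $C_1$, the event $\mathcal E=\{Q\le C_1,\ \|\hat\Sigma\|\le3/2\}$ satisfies $\mathbb P(\mathcal E^c)\lesssim e^{-cn}$. Moreover, $\mathbb E\|(XX^\top-\lambda_i\zeta_i\zeta_i^\top)^{-1}\|\lesssim1/(n\kappa)$ for every $i$.*

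*Proof.* We use three standard facts about a standard Gaussian matrix $Z$.

- (G1) If $Z$ has $n$ rows and $D$ is fixed, then $\|ZD\|\le\|D\|_F+(\sqrt n+t)\|D\|$ with probability at least $1-e^{-t^2/2}$ [23, Propositions 10.1 and 10.3].
- (G2) If $Z$ is $k\times l$ with $k\le l$, its singular values lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$ [24].
- (G3) If $Z$ is $n\times(n+q)$ with $q\ge4$, then $\mathbb P\big(\|Z^+\|\ge te\sqrt{n+q}/(q+1)\big)\le t^{-(q+1)}$ for $t\ge1$ [23, Proposition 10.4].

Fact (G1) with $D=\Sigma^{1/2}$ gives $\mathbb P(\|\hat\Sigma\|>3/2)\lesssim e^{-cn}$. With $D^2=\Sigma(\Sigma+\kappa)^{-1}$ we have $\|D\|_F^2\lesssim n$. So (G1) also gives $\hat\Sigma\preceq C(1+t^2/n)(\Sigma+\kappa)$ with probability at least $1-e^{-t^2/2}$.

For the reverse inequality, split a vector as $w=w'+w''$, where $w'$ keeps the first $\lfloor n/4\rfloor$ coordinates. Then $\|w''\|_{\Sigma+\kappa}^2\lesssim\kappa\|w\|^2$. By (G2) and the previous bound, with probability $1-Ce^{-cn}$ we have for all $w$
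$$\|w'\|_\Sigma^2\le16\|w'\|_{\hat\Sigma}^2\le32\|w\|_{\hat\Sigma}^2+32\|w''\|_{\hat\Sigma}^2\lesssim\|w\|_{\hat\Sigma+\kappa}^2.$$
Thus $\Sigma+\kappa\preceq C(\hat\Sigma+\kappa)$ on this event. Off it, the same inequality holds with constant $1+n^a$, which suffices for the moment bound.

Finally, choose $101n$ of the first $102n$ indices, omitting $i$, and let $Z$ have the corresponding columns $\zeta_l$. Then $XX^\top-\lambda_i\zeta_i\zeta_i^\top\succeq\lambda_{102n}ZZ^\top$. By (G3), its least eigenvalue is at least $cn\kappa/t^2$ with probability at least $1-t^{-100n}$. This proves the remaining claims. ∎

On $\mathcal E$, the definition of $Q$ gives for $l\le n$
$$\lambda_l/C_1-\kappa\le\hat\lambda_l\le2C_1\lambda_l,\qquad\hat e_l^\top\Sigma\hat e_l\ge\hat\lambda_l/C_1-\kappa.\tag{5}$$

Define $u_i(\mu)=\mu^2\lambda_i/(\lambda_i+\mu)^2$. It satisfies $\frac14\min\{\lambda_i,\mu^2\}\le u_i(\mu)\le\min\{\lambda_i,\mu\}$.

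**Lemma 2.** *Let $p$ be any filter with $p(0)=1$, possibly depending on $X$, and form $P,F,G$ from $X$.*

*(a) If $\|P\|\le b$, then $\|(\Sigma+\kappa)^{1/2}F\|^2\lesssim b^2Q^2/n$, and both $\|(I-P)e_i\|_{\Sigma+\kappa}^2$ and $G_{ii}$ are $\lesssim b^2Q^2\chi_i\lambda_i$.*

*(b) If $\mu\ge\kappa$ and $|p(x)|\le b\mu/(x+\mu)$ on the spectrum of $\hat\Sigma$, then $P(\Sigma+\mu)P\preceq b^2Q^2\mu^2(\Sigma+\mu)^{-1}$.*

*(c) Always $\operatorname{tr}G\gtrsim n^{1-a}$ and $G_{ii}/\operatorname{tr}G\lesssim n^aQ^2\chi_i\lambda_i$. Hence $\mathbb E[\mathbf 1_{\mathcal E^c}G_{ii}/\operatorname{tr}G]\lesssim e^{-cn}\lambda_i$.*

*(d) If $P\succeq0$ almost surely, then $\mathbb EG_{ii}\gtrsim u_i(\kappa)$.*

*(e) For $\Delta_i=(\hat\Sigma-\Sigma)e_i$ and $\mu\le1$, we have $\big(\mathbb E\|\Delta_i\|_{(\Sigma+\mu)^{-1}}^4\big)^{1/2}\lesssim\lambda_i\mu^{-1/a}/n$.*

*Proof.* (a) Note that $b\ge1$, and that
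$$\|(\Sigma+\kappa)^{1/2}X^+\|^2\le Q\max_{l\le n}\frac{\hat\lambda_l+\kappa}{n\hat\lambda_l}\le\frac{2Q^2}n.$$
This bounds $F$. Next, $(I-P)e_i=\sqrt{\lambda_i}F\zeta_i$ and $G_{ii}\le2\lambda_i+2\|(I-P)e_i\|_\Sigma^2$.

(b) We have $P(\Sigma+\mu)P\preceq QP(\hat\Sigma+\mu)P\preceq Qb^2\mu^2(\hat\Sigma+\mu)^{-1}$, and $(\hat\Sigma+\mu)^{-1}\preceq Q(\Sigma+\mu)^{-1}$.

(c) Since $P^2\succeq P_0$ and $P_0$ has corank $n$, Ky Fan's principle gives $\operatorname{tr}G\ge\sum_{l>n}\lambda_l$. Write $Pe_i=P_0e_i+P(I-P_0)e_i$. Then
$$G_{ii}\le2\|P_0e_i\|_\Sigma^2+2\operatorname{tr}G\cdot\|(I-P_0)e_i\|^2.$$
Part (a) applied to $P_0$ bounds the first term by $CQ^2\chi_i\lambda_i$. Also $\|(I-P_0)e_i\|^2=\lambda_i\zeta_i^\top(XX^\top)^{-1}\zeta_i\le n^aQ\chi_i\lambda_i$. The last claim follows from Lemma 1 and Cauchy–Schwarz.

(d) Here $P\succeq P_0$. By the Sherman–Morrison formula,
$$(P_0)_{ii}=\big(1+\lambda_i\zeta_i^\top(XX^\top-\lambda_i\zeta_i\zeta_i^\top)^{-1}\zeta_i\big)^{-1}.$$
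The inner matrix is independent of $\zeta_i$. Lemma 1 and Jensen's inequality give $\mathbb EP_{ii}\gtrsim\kappa/(\kappa+\lambda_i)$. Now use $G_{ii}\ge\lambda_iP_{ii}^2$.

(e) Coordinate $l$ of $\Delta_i$ is an average of $n$ centered i.i.d. variables, and its fourth moment is at most $C(\lambda_i\lambda_l/n)^2$. Apply Minkowski's inequality to the sum over $l$. ∎

### D.2 From Spectral Estimates to Rates

**Lemma 3.** *Let $\tau^{-1/a}\le f\lesssim1$ and $\varepsilon=(f/\tau)^r$. Suppose there are numbers $u_i$ with*
$$\min\{\lambda_i,\varepsilon^{1/a}\}\lesssim u_i\le\lambda_i,\qquad h_i\gtrsim u_i,\qquad v_i\lesssim u_i^2+fu_i.$$
*Then SGD with $\alpha=c/(T\varepsilon)$ has $R(\bar\omega)\lesssim\varepsilon$.*

*Proof.* We have $1/T\le1/\tau\le\varepsilon\lesssim1$ and $v_i\lesssim h_i$, so Theorem 1 applies when $c$ is small.

The bias term in direction $i$ is at most $\lambda_ie^{-c\lambda_i/\varepsilon}\lesssim\varepsilon$ if $\lambda_i\le\varepsilon^{1/a}$. Otherwise it is at most $\exp(-c\varepsilon^{1/a-1})\lesssim\varepsilon$.

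Up to a constant, the variance term is at most
$$\frac1\tau\sum_i\lambda_i+\frac f\tau\Big(\sum_{\lambda_i>\varepsilon^{1/a}}\lambda_i\varepsilon^{-1/a}+\sum_{\lambda_i\le\varepsilon^{1/a}}\min\{1,\lambda_i^2/\varepsilon^2\}\Big)\lesssim\frac1\tau+\frac f\tau\varepsilon^{-1/a}\le2\varepsilon.\qquad∎$$

**Lemma 4.** *(a) We have $\mathcal R(g)\gtrsim1/(1+\tau J_1)$.*

*(b) Let $N^{-a}\le f\le1$ and let $k\asymp(\tau/f)^{1/(a+1)}$ be an integer. If $J_i\lesssim\lambda_i/f$ for at least half of the indices in $(k,2k]$, then $\mathcal R(g)\gtrsim(f/\tau)^r$.*

*(c) We have $\mathcal R^*\gtrsim R_\circ$.*

*Proof.* For (a), put $b_1=1$ in (4). For (b), put $b_i=1/k$ on the stated indices to obtain $\mathcal R(g)\gtrsim\min\{k^{-a},kf/\tau\}$.

For (c), recall that $\Pi=H$ for $g^*$. Therefore
$$J_i=\mathbb E[X^\top(XX^\top+s^2)^{-1}X]_{ii}\le1.$$
By Lemma 1 with $n=N$, also $J_i\le\lambda_i\mathbb E[Q\chi_i]/f_0\lesssim\lambda_i/f_0$. Apply (a), (b) and Proposition 2. ∎

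## E Proofs for Section 4.2

Write $n=n_1$, and use the notation of Appendix D.1 for $X=X_{\rm in}$. For MAML and implicit MAML, the Gaussian fourth moment formula gives
$$\mathbb E[A\mid X_{\rm in}]=G,\qquad\mathbb E[A^2\mid X_{\rm in}]=\Big(1+\frac1{n_2}\Big)G^2+\frac{\operatorname{tr}G}{n_2}\,G.\tag{6}$$

### E.1 Bounding the Information

Put $D_i=\|Ge_i\|^2+G_{ii}\operatorname{tr}G/N$. By (6), $h_i=\mathbb EG_{ii}$ and $v_i\ge\mathbb ED_i$. Cauchy–Schwarz gives
$$J_i\le\mathbb E\frac{G_{ii}^2}{D_i},\qquad\text{where}\quad\frac{G_{ii}^2}{D_i}\le\min\Big\{1,\frac{NG_{ii}}{\operatorname{tr}G}\Big\}.\tag{7}$$

For GD, set $\gamma=\sum_k\beta_k$ if the rates are nonnegative and $\gamma=0$ otherwise. For implicit MAML, $\gamma$ is the proximal parameter. Define
$$\mu=\max\Big\{\kappa,\frac1{1+\gamma}\Big\},\qquad j=\mu^{-1/a}=\min\{n,(1+\gamma)^{1/a}\}.$$
If $n=0$, set $j=1$.

On $\mathcal E$ the safeguard is inactive and the spectrum of $\hat\Sigma$ lies in $[0,3/2]$. For GD with nonnegative rates and for the proximal step, $|p|\le1$ on this interval. For both we also have
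$$j<n\ \Longrightarrow\ p(x)\ge1-\gamma x\ge\tfrac12\quad\text{for }0\le x\le\mu/2.\tag{8}$$

**Lemma 5.** *Every MAML or implicit MAML rule has $J_i\lesssim Nj^{a-1}\lambda_i$ for all $i$. Implicit MAML also has $J_1\lesssim Nj^{-a-1}$.*

*Proof.* If $n=0$, then $G=\Sigma$ and (7) gives both claims. Otherwise, by (7) and Lemma 2(c), the first claim follows once we show $G_{ii}/\operatorname{tr}G\lesssim j^{a-1}\chi_i\lambda_i$ on $\mathcal E$.

*Nonnegative rates or the proximal step.* Lemma 2(a) gives $G_{ii}\lesssim\chi_i\lambda_i$. We claim that $\operatorname{tr}G\gtrsim j^{1-a}$. For $j=n$ this is Lemma 2(c). For $j<n$, (5) shows that at most $Cj$ eigenvalues of $\hat\Sigma$ exceed $\mu/2$. By (8), $4P^2$ then dominates a projection of corank at most $\min\{n,Cj\}$. Ky Fan's principle proves the claim.

*Nonpositive rates.* Now $p$ is nondecreasing, so $\|P\|=p(\hat\lambda_1)=:b$. Lemma 2(a) gives $G_{ii}\lesssim b^2\chi_i\lambda_i$. By (5), $\operatorname{tr}G\ge b^2\hat e_1^\top\Sigma\hat e_1\gtrsim b^2$ once $n$ exceeds a constant. For smaller $n$, use Lemma 2(c).

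For the second claim, note that $1/(1+\gamma x)\le\frac52\mu/(x+\mu)$ on $[0,3/2]$. Lemma 2(b) gives $G_{11}\lesssim\mu^2=j^{-2a}$ on $\mathcal E$, so $G_{11}/\operatorname{tr}G\lesssim j^{-a-1}$ there. The complement contributes at most $\mathbb P(\mathcal E^c)\lesssim e^{-cn}\lesssim j^{-a-1}$ to (7). ∎

The next lemma is the main step for deep GD.

**Lemma 6.** *Consider MAML with nonnegative rates. Suppose that $N\le\tau^{1/a}$ and $j\ge C_2\log\tau$ for a large constant $C_2$. Put $f=j^{1-a}/n$. Then:*

*(a) $J_1\lesssim f\log\tau$.*

*(b) For some integer $k\asymp(\tau/f)^{1/(a+1)}$, at least half of the indices in $(k,2k]$ have $J_i\lesssim\lambda_i/f$.*

*Proof.* We have $1/\tau\le\kappa\le f=\mu j/n\le1/n$ and $n\ge j\ge C_2\log\tau$. For large $C_2$, all terms $e^{-cn}$ below are therefore at most $1/\tau$, and $\gamma\ge1/\mu-1\ge1/(2\mu)$. Since $|1-x|\le e^{-x/3}$ on $[0,3/2]$, on $\mathcal E$ we have
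$$|p(x)|\le e^{-x/(6\mu)}\qquad\text{for }0\le x\le3/2.\tag{9}$$

**Step 1: the leading direction.** Let $\mu'=6\mu\log\tau$, so that $\mu\le\mu'\le1/2$. Let $E$ be the spectral projection of $\hat\Sigma$ on $[0,\mu']$. On $\mathcal E$, (9) gives $\|P(I-E)\|\le1/\tau$. Hence
$$G_{11}=\langle Ee_1,Ge_1\rangle+\langle P(I-E)e_1,\Sigma Pe_1\rangle\le\|Ee_1\|\,\|Ge_1\|+\sqrt{G_{11}}/\tau.$$
Since $N/\operatorname{tr}G\lesssim N^a\le\tau$, it follows that $G_{11}^2/D_1\lesssim\|Ee_1\|^2+1/\tau$.

Because $\lambda_1=1$, we have $E\Delta_1=(\hat\Sigma-I)Ee_1$. Therefore, on $\mathcal E$,
$$\|Ee_1\|^2\le4\|E\Delta_1\|^2\le8\mu'\|\Delta_1\|_{(\hat\Sigma+\mu)^{-1}}^2\lesssim\mu'\|\Delta_1\|_{(\Sigma+\mu)^{-1}}^2.$$
By (7) and Lemma 2(e), $J_1\lesssim\mu'j/n+1/\tau+\mathbb P(\mathcal E^c)\lesssim f\log\tau$. This proves (a).

**Step 2: fluctuation caused by the training set.** We show that, with probability $1-Ce^{-cn}$,
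$$\|P\Sigma F\|_F^2=\sum_{l\le n}\frac{(1-p(\hat\lambda_l))^2}{n\hat\lambda_l}\|P\Sigma\hat e_l\|^2\gtrsim f.\tag{10}$$
The identity follows from the singular value decomposition of $X$. We work on $\mathcal E$ and distinguish two cases, with a small constant $c_0$ chosen below.

*Case $j\le c_0n$.* Fix $B\ge2$ with $2C_1B^{-a}\le1/2$. The interval $[Bj,2Bj]$ contains at least $j$ integers $l$. Since $\kappa\le c_0^a\mu$, we can choose $c_0$ so small that each such $l$ is at most $n$ and, by (5),
$$\mu\lesssim\hat\lambda_l\le\mu/2,\qquad\hat e_l^\top\Sigma\hat e_l\gtrsim\mu.$$
Then $p(\hat\lambda_l)\ge1/2$ by (8), and $1-p(\hat\lambda_l)\gtrsim1$ by (9). Also $\|P\Sigma\hat e_l\|\ge p(\hat\lambda_l)\,\hat e_l^\top\Sigma\hat e_l\gtrsim\mu$. These terms contribute $\gtrsim j\mu/n=f$ to (10).

*Case $j>c_0n$.* Now $f\asymp\mu\asymp\kappa$. For a unit vector $u\in\mathbb R^n$,
$$\|P_0\Sigma X^\top u\|^2=\min_{w\in\mathbb R^n}\sum_i\lambda_i\langle\zeta_i,\lambda_iu-w\rangle^2.$$
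Put $B'=\lceil384a\rceil$. For $b=1,2$, let $I_b=(bB'n,\,bB'n+16n]$ and $t_b=(bB'n)^{-a}$. On $I_b$ we have $\lambda_i\asymp\kappa$ and $|\lambda_i-t_b|\le16at_1/B'\le t_1/24$. By (G2), both matrices $(\zeta_i)_{i\in I_b}$ have all singular values in $[2\sqrt n,6\sqrt n]$ with probability at least $1-4e^{-n/2}$.

For any $u$ and $w$, some $b$ has $\|t_bu-w\|\ge(t_1-t_2)/2\ge t_1/4$. For this $b$,
$$\Big(\sum_{i\in I_b}\langle\zeta_i,\lambda_iu-w\rangle^2\Big)^{1/2}\ge2\sqrt n\,\frac{t_1}4-6\sqrt n\,\frac{t_1}{24}=\frac{\sqrt n\,t_1}4.$$
Thus $\|P_0\Sigma X^\top u\|^2\gtrsim n\kappa^3$ for all unit $u$.

For $n/2\le l\le n$ we have $\hat\lambda_l\asymp\kappa$, and $\hat e_l=X^\top u/(n\hat\lambda_l)^{1/2}$ for a unit $u$. So $\|P\Sigma\hat e_l\|^2\ge\|P_0\Sigma\hat e_l\|^2\gtrsim\kappa^2$. Also $1-p(\hat\lambda_l)\gtrsim1$ by (9). These terms contribute $\gtrsim\kappa\asymp f$, which completes the proof of (10).

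**Step 3: the tail directions.** Let $k=\lceil C_3(\tau/f)^{1/(a+1)}\rceil$ with $C_3\ge32$ large. Since $\tau/f\ge n^{a+1}$, we have $k\ge C_3n$ and $\lambda_k\le f/C_3$. The identity $Ge_i=\lambda_iPe_i-\sqrt{\lambda_i}P\Sigma F\zeta_i$ gives, on $\mathcal E$,
$$\|Ge_i\|^2\ge\tfrac12\lambda_i\|P\Sigma F\zeta_i\|^2-\lambda_i^2.$$

Fix any deterministic $\mathcal I\subset(k,2k]$ with $|\mathcal I|\ge k/2$. By (G2), $\sum_{i\in\mathcal I}\zeta_i\zeta_i^\top\succeq\frac14|\mathcal I|\,I$ with probability at least $1-2e^{-n/2}$. For large $C_2$, this event, $\mathcal E$ and (10) hold together with probability at least $1/2$. When they do,
$$\sum_{i\in\mathcal I}\|Ge_i\|^2\ge|\mathcal I|\big(\tfrac18\lambda_{2k}\|P\Sigma F\|_F^2-\lambda_k^2\big)\gtrsim|\mathcal I|\lambda_kf,$$
provided $C_3$ is large. Taking expectations shows that every such $\mathcal I$ contains an index with $v_i\ge c\lambda_kf$. Hence at least half of the indices in $(k,2k]$ have this property.

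Finally, $\mathbb E[\mathbf 1_{\mathcal E}G_{ii}]\lesssim\lambda_i$ by Lemma 2(a). By Cauchy–Schwarz and Lemma 2(c),
$$\big(\mathbb E[\mathbf 1_{\mathcal E^c}G_{ii}]\big)^2\le v_i\,N\,\mathbb E[\mathbf 1_{\mathcal E^c}G_{ii}/\operatorname{tr}G]\lesssim v_i\lambda_i.$$
So $J_i\lesssim\lambda_i^2/v_i+\lambda_i\lesssim\lambda_i/f$ on those indices. This proves (b). ∎

### E.2 Proof of the Lower Bounds in Theorem 3

Every rule has $\mathcal R(g)\ge\mathcal R^*\gtrsim R_\circ$. Lemma 5 and Lemma 4(b), with $f=1/(Nj^{a-1})$, then give
$$\mathcal R(g)\gtrsim R_\circ+(N\tau j^{a-1})^{-r}.\tag{11}$$

*Part 1.* In each listed case $j\le1+K_0$, so (11) gives the claim.

*Part 2.* If $N>\tau^{1/a}$, then $R_D\le2/\tau\le2R_\circ$. If $j<C_2\log\tau$, which includes the case of nonpositive rates, then (11) gives $\mathcal R(g)\gtrsim R_J/\log^a\tau$. Otherwise Lemmas 4 and 6 give
$$\mathcal R(g)\gtrsim R_\circ+\frac1{\tau f\log\tau}+\Big(\frac f\tau\Big)^r\gtrsim R_\circ+\frac{\tau^{-2a/(2a+1)}}{\log\tau}.$$
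The last step uses the second term when $f\le\tau^{-1/(2a+1)}$ and the third term otherwise.

*Part 3.* By (11), Lemma 5 and Lemma 4(a),
$$\mathcal R(g)\gtrsim R_\circ+(N\tau j^{a-1})^{-r}+\min\Big\{1,\frac{j^{a+1}}{N\tau}\Big\}.$$
The second term decreases in $j$ and the third is nondecreasing. At $j=(N\tau)^{1/(2a^2+a+1)}$ both equal $(N\tau)^{-2a^2/(2a^2+a+1)}$. ∎

### E.3 Proof of the Upper Bounds in Theorem 3

*Part 1.* Joint training with $n_2=N$ has $h_i=\lambda_i$. By (3) and (6), it has $v_i\lesssim\lambda_i^2+\lambda_i/N$. Apply Lemma 3 with $u_i=\lambda_i$ and $f=\max\{1/N,\tau^{-1/a}\}$.

*Common estimates.* In the remaining constructions $n_1=n_2=n$ and $0\preceq P\preceq I$. Let $Q'$ and $\chi_i'$ be the quantities of Appendix D.1 for the validation set. We write $Y\lesssim_*Y'$ if
$$Y\le C(Q+Q'+\chi_i+\chi_i')^qY'$$
for some $q\le20$, using the Loewner order for matrices. By Lemma 1, the random factor has bounded second moment.

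Since $\hat\Sigma_{\rm out}\preceq Q'(\Sigma+\kappa)$ and $(\hat\Sigma_{\rm out})_{ii}\le\chi_i'\lambda_i$, Lemma 2(a) and (3) give
$$UU^\top\lesssim_*A/n,\qquad A_{ii},\,G_{ii}\lesssim_*\lambda_i.\tag{12}$$
If Lemma 2(b) applies with $b\le2Q$, then also
$$\|A\|,\,\|G\|\lesssim_*\mu,\qquad A_{ii},\,G_{ii}\lesssim_*\min\Big\{\lambda_i,\frac{\mu^2}{\lambda_i+\mu}\Big\}\lesssim u_i(\mu).\tag{13}$$
For GD we use $\beta_k=2/3$ with the safeguard. The actual rate is then $\hat\beta=\min\{2/3,1/\|\hat\Sigma\|\}\ge1/(2Q)$.

*Part 2.* Joint training attains $R_J$, so it remains to attain the second entry of the minimum. Take
$$n=\min\{\lfloor N/2\rfloor,\lfloor\tau^{1/(a(2a+1))}\rfloor\},\qquad K=\lceil1/\kappa\rceil.$$
On the spectrum of $\hat\Sigma$ we have $0\le p(x)\le1/(1+K\hat\beta x)\le2Q\kappa/(x+\kappa)$. So (13) holds with $\mu=\kappa$.

Since $s^2\le N^{1-a}\le n\kappa$, (12) and (13) give
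$$v_i\le\mathbb E\big[\|A\|A_{ii}+s^2(UU^\top)_{ii}\big]\lesssim\kappa\,u_i(\kappa).$$
Lemma 2(d) gives $h_i\gtrsim u_i(\kappa)$. Finally, $\kappa\ge\tau^{-1/(2a+1)}$ implies $\kappa^2\ge(\kappa/\tau)^{1/(a+1)}$. Lemma 3 therefore applies with $f=\kappa$ and yields
$$R(\bar\omega)\lesssim(\kappa/\tau)^r\lesssim(N^a\tau)^{-r}+\tau^{-2a/(2a+1)}.$$

*Part 3.* Take $n=\lfloor N/2\rfloor$ and $\gamma=1/\mu$, with $\mu\in[\kappa,1]$ to be chosen. Then (13) holds. Write $p_i=\mu/(\lambda_i+\mu)$ and $u_i=u_i(\mu)=p_i^2\lambda_i$. Jensen's inequality gives $\mathbb EP_{ii}\ge p_i$, and so $h_i\ge u_i$.

Let $w=(\hat\Sigma+\mu)^{-1}\Delta_i$. Then $Pe_i=p_i(e_i-w)$, and hence $Ge_i=u_i(e_i-w)-p_iP\Sigma w$. We have $\|w\|_{\Sigma+\mu}^2\le Q^2\|\Delta_i\|_{(\Sigma+\mu)^{-1}}^2$, and $\|P\Sigma^{1/2}\|^2=\|G\|\le Q^2\mu$ by Lemma 2(b). Lemma 2(e) and the inequality $u_i\lambda_i\le\mu^2$ now give
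$$\mathbb E\|Ge_i\|^2\lesssim u_i^2+\Big(\frac{u_i^2}\mu+p_i^2\mu\Big)\frac{\lambda_i\mu^{-1/a}}n\lesssim u_i^2+\frac{\mu^{1-1/a}}n\,u_i.$$
By (13) and Cauchy–Schwarz, $\mathbb E[G_{ii}\operatorname{tr}G]\lesssim u_i\sum_lu_l\lesssim\mu^{1-1/a}u_i$. Together with (6) and (12), this shows
$$v_i\lesssim u_i^2+\frac{\mu^{1-1/a}+s^2}n\,u_i.$$

Now put $\varepsilon=R_I$, $f=\tau\varepsilon^{1/r}$ and $\mu=\max\{\kappa,\min\{1,\varepsilon^{1/(2a)}\}\}$. Since $R_\circ\le\varepsilon\lesssim\tau^{-r}$, we have $\max\{f_0,\tau^{-1/a}\}\le f\lesssim1$. The choice of $\mu$ ensures $u_i\gtrsim\min\{\lambda_i,\varepsilon^{1/a}\}$.

The inequality $\varepsilon\ge(N\tau)^{-2a^2/(2a^2+a+1)}$ is equivalent to $\varepsilon^{(a-1)/(2a^2)}/N\le f$. Also $(\kappa^{1-1/a}+s^2)/n\lesssim f_0$. Hence $(\mu^{1-1/a}+s^2)/n\lesssim f$, and Lemma 3 gives $R(\bar\omega)\lesssim R_I$. ∎

## F Proofs for Section 4.3

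We prove Theorem 4. The lower bound is Lemma 4(c).

For the upper bounds, let $f=\max\{f_0,\tau^{-1/a}\}\le1$, $\varepsilon=(f/\tau)^r\le R_\circ$ and $u_i=\min\{\lambda_i,f\}$. Since $f^a\ge1/\tau$, we have $f\ge\varepsilon^{1/a}$. By Lemma 3, it suffices to show $h_i\gtrsim u_i$ and $v_i\lesssim fu_i$.

**Multi-step loss.** Let $n=\lfloor N/2\rfloor$, so that $\kappa+s^2/n\lesssim f$. Put $P_k=(I-\hat\beta\hat\Sigma)^k$. Then $A=\frac1K\sum_kP_k\hat\Sigma_{\rm out}P_k$.

Bernoulli's inequality gives $P_k\succeq I-\frac23k\hat\Sigma$. Thus $\mathbb E(P_k)_{ii}\ge1/3$ whenever $k\le1/\lambda_i$, and
$$h_i\ge\frac{\lambda_i}K\sum_{k=1}^K\big(\mathbb E(P_k)_{ii}\big)^2\ge\frac{\lambda_i}{9K}\min\{K,\lfloor1/\lambda_i\rfloor\}\gtrsim u_i.$$

Next, $\hat\Sigma_{\rm out}\preceq QQ'(\hat\Sigma+\kappa)$. Taking the maximum over eigenvalues $x$ of $\hat\Sigma$ and summing a geometric series, we get
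$$\|A\|\le QQ'\max_x\frac1K\sum_{k=1}^K(x+\kappa)(1-\hat\beta x)^{2k}\le QQ'\Big(\frac1{K\hat\beta}+\kappa\Big)\lesssim_*f.$$

The bounds (12) hold for each $k$ with the same random factor. Here $U=\frac1K\sum_kU_k$, so $UU^\top\preceq\frac1K\sum_kU_kU_k^\top$, and (12) holds for the average as well. Therefore $A_{ii}\lesssim_*u_i$, and
$$v_i\le\mathbb E\big[\|A\|A_{ii}+s^2(UU^\top)_{ii}\big]\lesssim(f+s^2/n)u_i\lesssim fu_i.$$

**Proximal Reptile.** Multiplying $g$ by $f$ only rescales $\alpha$. So we may take $U=fX^\top M^{-1}$ with $M=XX^\top+Nf$. Then $A\preceq fI$ and $A\preceq X^\top X/N$, so $h_i\le u_i$. Since $s^2\le Nf$, we have $A^2+s^2UU^\top\preceq UMU^\top=fA$. Thus $v_i\le fu_i$.

For the curvature, let $w$ be the projection of $\zeta_i$ onto the orthogonal complement of $\{\zeta_l:l\le N/2,\ l\ne i\}$ in $\mathbb R^N$. This complement has a fixed dimension $q\ge N/2$ almost surely. Then $\mathbb E\langle w,\zeta_i\rangle=q$, and
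$$\mathbb E\|w\|_M^2\le\lambda_iq(q+2)+q\sum_{l>N/2}\lambda_l+qNf\lesssim q^2(\lambda_i+f).$$
By Cauchy–Schwarz,
$$h_i=f\lambda_i\,\mathbb E\|\zeta_i\|_{M^{-1}}^2\ge\frac{f\lambda_iq^2}{\mathbb E\|w\|_M^2}\gtrsim\frac{f\lambda_i}{\lambda_i+f}\gtrsim u_i.\qquad∎$$

## G Discussions on Assumptions

**Test-time adaptation.** For one test step of rate $\beta$ on $m$ Gaussian samples,
$$2W=(I-\beta\Sigma)^2\Sigma+\frac{\beta^2}m\big(\Sigma^3+\operatorname{tr}(\Sigma^2)\Sigma\big).$$
For any fixed $|\beta|<1/\lambda_1$, which is the setting of [1], this is comparable to $\Sigma$ uniformly in $m$.

For any test inner loop with $0\preceq P\preceq I$ and $m\le N$, Lemma 2(a) and (d) give $m^{-2a}\lambda_i\lesssim W_{ii}\lesssim\lambda_i$. With a fixed number of shots, the exponents are therefore unchanged even if the test task is fitted exactly. If the number of shots and the test depth both grow, the leading directions are discounted and the exponents can differ. Theorems 1 and 2 and Proposition 2 still apply in that case.

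**Task distributions.** The upper bounds use only the mean and covariance of $\theta$. The lower bounds already hold for Gaussian tasks.
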